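# The Cauchy Problem for the Nonsmooth Continuous Gradient Projection Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inclusion $\dot x+x\in P_C[x-\mu\partial\phi(x)]$, where $C$ is a closed convex subset of a Hilbert space and $\phi$ is a continuous convex function. Bolte proved that it has a solution in finite dimension when $\phi$ is bounded from below, and he left uniqueness open. We show that uniqueness fails for the maximum of two strongly convex quadratic functions on a semialgebraic cone of $\mathbb R^5$. We then prove that it holds for every $\phi$ and every feasible initial point if and only if $C$ is affine or has dimension at most two. On any other set it fails for a strongly convex function whose gradient has any prescribed concave modulus of continuity violating the Osgood condition. On the positive cone of $\ell^2$, a function with the same regularity may admit no solution at all. In the positive direction, uniqueness holds, without any nondegeneracy assumption, when $C$ is a polyhedron of $\mathbb R^n$ and $\phi$ is the sum of an analytic convex function and a polyhedral one. Here analyticity cannot be weakened to $C^\infty$.

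**Key Words.** Gradient projection methods, differential inclusions, doubly nonlinear equations, uniqueness, Osgood condition, nonsmooth convex optimization.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, $P_C$ is the projection onto $C$, and $\dim C$ is the dimension of its affine hull. To minimize a continuous convex function $\phi:H\to\mathbb R$ over $C$, one may follow the continuous gradient projection system

$$\text{(CGP)}\qquad \dot x(t)+x(t)\in P_C[x(t)-\mu\partial\phi(x(t))],\qquad x(0)=x_0\in C,\qquad \mu>0 .$$

Antipin (Ref. 1) studied it in finite dimension for a Lipschitz gradient. Bolte (Ref. 2) treated Hilbert spaces and gradients that are Lipschitz on bounded sets. He proved, for every $\mu$, weak convergence to a minimizer when there is one. For nonsmooth $\phi$, he obtained a solution on $[0,+\infty)$ provided that $H$ is finite-dimensional and $\phi$ is bounded from below (Ref. 2, Theorem 6.1). He stated the uniqueness of this solution as an open question. Later works such as Refs. 3–4 keep a Lipschitz assumption on the gradient.

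For the steepest descent $\dot x+\partial\phi(x)+N_C(x)\ni0$, where $N_C$ is the normal cone, convexity alone gives existence and uniqueness in every Hilbert space; see Brézis (Ref. 5). The issue is whether convexity plays the same role for (CGP). If two solutions are driven by subgradients $g,\bar g$, the monotonicity of $N_C$ shows that their difference $d$ satisfies

$$|\dot d|^2+\langle d,\dot d\rangle+\mu\langle g-\bar g,d\rangle+\mu\langle g-\bar g,\dot d\rangle\le0 , \tag{1}$$

and the last term has no sign.

As Bolte observed, this difficulty is typical of the doubly nonlinear equations of Colli and Visintin (Ref. 6). For such equations, uniqueness is known under additional structure (Refs. 6–7), and it can fail with a degenerate dissipation and a nonconvex energy (see Ref. 8). Ohta and Sturm (Ref. 9) and Ohta (Ref. 10) showed that contractivity is lost in non-Euclidean normed spaces. These results do not decide the question for (CGP).

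Section 2 answers it negatively with an explicit example. The criterion is the maximum of two strongly convex quadratic functions, the constraint is semialgebraic, and the initial point is strictly feasible.

Section 3 determines all the sets on which uniqueness holds for every $\phi$: they are the affine sets and the sets of dimension at most two. On the other sets we find the exact regularity that is needed. Call *modulus* a continuous, increasing, concave function $\omega$ on $\mathbb R_+$ with $\omega(0)=0$. Write $\phi\in C^{1,\omega}$ if $|\nabla\phi(x)-\nabla\phi(y)|\le c\,\omega(|x-y|)$ for some $c$ and all $|x-y|\le1$. When $\int_0^1dr/\omega(r)=+\infty$, the Osgood theorem in Banach spaces (Ref. 11, Theorem 3.2) gives local existence and uniqueness for (CGP), with no use of convexity. Whenever

$$\int_0^1\frac{dr}{\omega(r)}<+\infty, \tag{2}$$

for instance for $\omega(r)=r^\alpha$ with $0<\alpha<1$, we construct a strongly convex $\phi\in C^{1,\omega}$ with two solutions. In finite dimension this happens for a relatively open set of initial points.

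Section 4 shows that, under (2), existence can fail on the positive cone of $\ell^2$. Hence Bolte's nonsmooth existence theorem does not extend to Hilbert spaces. The idea of exciting infinitely many coordinates at smaller and smaller times comes from Yorke (Ref. 12). The sharpness of the Osgood condition for general differential equations in Banach spaces is due to Shkarin (Ref. 13).

Section 5 proves uniqueness for an analytic convex function plus a polyhedral one, on a polyhedron of $\mathbb R^n$. This covers $\ell^1$-regularized least squares and logistic regression, least absolute deviations, and the hinge loss, under linear constraints. The result is false for a $C^\infty$ smooth part. A similar contrast between analytic and smooth data is known in impact mechanics; see Schatzman (Ref. 14) and Ballard (Ref. 15). As in Ref. 15, we first build an analytic solution and then compare any other solution with it. The first step borrows from the rational complementarity problem of Ref. 16. For the steepest descent on convex quadratic programs, the piecewise analytic structure of the trajectory is described in Ref. 17.

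## 2. Preliminary Facts and an Algebraic Counterexample

A solution on $[0,T]$ is an absolutely continuous curve satisfying (CGP) almost everywhere. All our statements hold for every $\mu>0$. Replacing $\phi$ by $\mu\phi$, we take $\mu=1$ in the proofs. Set

$$V(x,g)=P_C(x-g)-x .$$

If $\phi=\frac12|\cdot|^2+F$ with $F$ differentiable, the system reads

$$\dot x+x=P_C[-\nabla F(x)]. \tag{3}$$

We recall some elementary facts, essentially contained in Ref. 2. Let $x$ be a solution. Since $\partial\phi$ is bounded on compact sets, $x$ and $\phi\circ x$ are Lipschitz. Integrating $(e^tx)'\in e^tC$ gives

$$x(t)\in e^{s-t}x(s)+(1-e^{s-t})C,\qquad s<t, \tag{4}$$

so that $x$ stays in $C$. Call $t\in(0,T)$ *regular* if $x$ and $\phi\circ x$ are differentiable at $t$ and $\dot x(t)=V(x(t),g(t))$ for some $g(t)\in\partial\phi(x(t))$. Almost every time is regular, and then

$$(\phi\circ x)'(t)=\langle g,\dot x(t)\rangle\le-|\dot x(t)|^2,\qquad\forall g\in\partial\phi(x(t)). \tag{5}$$

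The equality holds because $s\mapsto\phi(x(s))-\langle g,x(s)\rangle$ is minimal at $t$. The inequality follows, for $g=g(t)$, from the variational characterization of $P_C$.

Since the system is autonomous, uniqueness follows once we know that two solutions issued from any common point of $C$ agree for small times.

**Theorem 2.1.** There are a closed convex semialgebraic cone $C\subset\mathbb R^5$, a point $x_0\in\operatorname{int}C$, and strongly convex quadratic functions $\phi_1,\phi_2$ such that (CGP) has two distinct solutions on $[0,+\infty)$ for $\phi=\max(\phi_1,\phi_2)$.

**Proof.** Let $\mathbb S^2$ be the space of symmetric $2\times2$ matrices with the trace inner product. The projection onto the positive semidefinite cone $\mathbb S^2_+$ is the spectral positive part $X\mapsto X_+$. Write $x=(\rho,\sigma,X)$ and take

$$C=\mathbb R_+\times\mathbb R\times\mathbb S^2_+,\qquad x_0=(1,0,I),$$

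$$G=\begin{pmatrix}15\sigma/4&\rho-1\\ \rho-1&1\end{pmatrix},\qquad Y=X-\rho I,\qquad Q=\langle G,Y\rangle,$$

$$\phi_1=\tfrac12|x|^2+\rho+\tfrac12\sigma(\rho-1),\qquad \phi_2=\phi_1+Q/20 .$$

The Hessian of $Q$ has norm at most $19\sqrt2/4<7$, so both functions are strongly convex. Let $x^i$ be the solution of the smooth system (3) associated with $\phi_i$. For both of them $\partial_\rho F>0$ near $x_0$, so $\rho=e^{-t}$ for small $t$.

Along $x^1$ we have $X=e^{-t}I$. Hence $Y=0$ and $Q=0$.

Along $x^2$ we have

$$\dot\sigma+\sigma=\tfrac12(1-e^{-t})-\tfrac3{16}Y_{11},\qquad \dot Y+Y=\tfrac1{20}(-G)_+ .$$

Since $G(0)\in\mathbb S^2_+$, we get $Y=O(t^2)$, and then $\sigma=t^2/4+O(t^3)$. Thus $\det G\sim-t^2/16$ and $\operatorname{tr}G\to1$. So $G$ has one negative eigenvalue $-\gamma\sim-t^2/16$, with eigenvector $(1,(1-\rho)/(1+\gamma))$. Entry by entry, as $t\to0$,

$$(-G)_+\sim\frac1{16}\begin{pmatrix}t^2&t^3\\t^3&t^4\end{pmatrix},\qquad Y\sim\frac1{320}\begin{pmatrix}t^3/3&t^4/4\\t^4/4&t^5/5\end{pmatrix}.$$

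It follows that

$$Q=\frac{t^5}{320}\Big(\frac5{16}-\frac12+\frac15+o(1)\Big)=\frac{t^5}{25600}\,(1+o(1)).$$

For small $t$ we therefore have $\phi(x^i(t))=\phi_i(x^i(t))$, and so $\nabla\phi_i(x^i(t))\in\partial\phi(x^i(t))$, for $i=1,2$. Both curves solve (CGP) for $\phi$ near $0$, and they are distinct. They extend to $[0,+\infty)$ by Ref. 2, Theorem 6.1. $\square$

**Remark 2.1.** The limit point need not be determined either. Replace $\phi$ by $\max(\phi,a)$, with $a$ slightly less than $\phi(x_0)$. The two curves reach the level $a$ at two different minimizers, and they stop there.

## 3. Constraint Sets with the Uniqueness Property

**Theorem 3.1.** Let $C$ be a nonempty closed convex subset of a Hilbert space.

(i) If $C$ is affine or $\dim C\le2$, then (CGP) has at most one solution, for every continuous convex $\phi$ and every $x_0\in C$.

(ii) Otherwise, for every modulus satisfying (2), there are a strongly convex $\phi\in C^{1,\omega}$ and a point $x_0\in C$ from which (CGP) has two distinct solutions on $[0,+\infty)$. If moreover $\dim C<+\infty$, one can choose $\phi$ so that this holds for all initial points in a nonempty relatively open subset of $C$.

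**3.1. Affine and Planar Sets.** In the plane, we use the fact that the field of (CGP) has nonpositive divergence; compare Ref. 18 for continuous divergence-free fields. We first show that all solutions leave $x_0$ with the same velocity. For $x\in C$, set

$$m(x)=\max_{y\in C}\{-\phi'(x;y-x)-\tfrac12|y-x|^2\},$$

and denote the unique maximizer by $x+v(x)$.

**Lemma 3.1.** Let $H$ be finite-dimensional and let $x$ be a solution. There is a set of regular times of full measure, called good times, on which $\dot x(t)=v(x(t))$ and along which $\dot x(t)\to v(x_0)$ as $t\to0$. If $v(x_0)=0$, then $x$ is constant.

**Proof.** The function $\Gamma(x,g)=\max_{y\in C}\{-\langle g,y-x\rangle-\frac12|y-x|^2\}$ is continuous, and its maximizer is $x+V(x,g)$. For $g\in\partial\phi(x)$ we have $\langle g,\cdot\rangle\le\phi'(x;\cdot)$, so strong concavity gives

$$m(x)+\tfrac12|V(x,g)-v(x)|^2\le\Gamma(x,g). \tag{6}$$

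At a regular time, (5) gives $\phi'(x;\dot x)=\langle g(t),\dot x\rangle$, whence $\Gamma(x,g(t))\le m(x)$. By (6),

$$\dot x=v(x),\qquad m(x)=\Gamma(x,g(t))=-(\phi\circ x)'-\tfrac12|\dot x|^2\ge\tfrac12|\dot x|^2 .$$

Let $M(t)=\int_0^tm(x(r))\,dr$. For $s<t$, the point $x(s)+(x(t)-x(s))/(t-s)$ belongs to $C$ by (4). Use it in the definition of $m(x(s))$. The convexity of $\phi$ and the Jensen inequality give

$$m(x(s))\ge\frac{M(t)-M(s)}{t-s}. \tag{7}$$

This says that the right-hand side has a nonpositive derivative in $s$ almost everywhere. It is therefore at most $M(t)/t$, which is at most $m(x_0)$ by (7). Hence $m(x(t))\le m(x_0)$ at almost every regular time; these are the good times.

If $g$ is a cluster point of $g(t)$ as $t\to0$ along good times, then $g\in\partial\phi(x_0)$ and $\Gamma(x_0,g)\le m(x_0)$. By (6), $V(x_0,g)=v(x_0)$, which proves the convergence. Finally, $v(x_0)=0$ gives $m(x_0)=0$, and so $\dot x=0$ almost everywhere. $\square$

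**Proof of Theorem 3.1(i).** Translate so that $0\in C$, and let $E$ be the closed span of $C$. Since $P_C=P_CP_E$ and $P_E\partial\phi\subset\partial(\phi|_E)$ on $E$, we may assume that $H=E$. If $C$ is affine, the system is $\dot x\in-\partial\phi(x)$, and uniqueness follows from monotonicity. Otherwise, adding a dummy variable if necessary, we take $H=\mathbb R^2$.

Let $x^1,x^2$ be two solutions. By Lemma 3.1 we may assume that $\kappa=|v(x_0)|>0$. Choose orthonormal coordinates $(\tau,w)$ with origin $x_0$ and $v(x_0)=(\kappa,0)$. For small times, the first coordinate of $x^i$ is an increasing bi-Lipschitz function of $t$. The orbit of $x^i$ is thus the graph of a Lipschitz function $w_i$, with $w_i(\tau)=o(\tau)$. Call $\tau$ good if both solutions reach it at good times. Almost every small $\tau$ is good.

(a) *Transversality.* We claim that, for every small enough good $b$,

$$V_1((b,w),g)\ge\kappa/2$$

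whenever $w$ lies strictly between $w_1(b)$ and $w_2(b)$ and $g\in\partial\phi(b,w)$.

Consider a sequence of such triples $(b,w,g)$ with $b\to0$. After extraction, $g$ tends to some $g^*$, and the subgradients driving the two solutions at abscissa $b$ tend to $g^1,g^2$. The three points concerned approach $x_0$ in the direction $(1,0)$. By monotonicity of $\partial\phi$, each of $g^*,g^1,g^2$ maximizes the first coordinate over $\partial\phi(x_0)$. By monotonicity along the line $\tau=b$, the second coordinate of $g^*$ lies between those of $g^1$ and $g^2$. So $g^*\in[g^1,g^2]$. Now $V(x_0,g^i)=v(x_0)$, and the preimage of a point under $P_C$ is convex. Hence $V(x_0,g^*)=v(x_0)$, which proves the claim.

(b) *The orbits coincide.* If they do not, we may assume that $w_1(a_0)=w_2(a_0)$ and $w_1<w_2$ on $(a_0,b]$, with $b$ as in (a). Fix $a\in(a_0,b)$. For small $\eta>0$, let $\phi_\eta$ and $P_\eta$ be the mollifications of $\phi$ and $P_C$ at scale $\eta^2$, and set

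$$V^\eta(z)=P_\eta(z-\nabla\phi_\eta(z))-z .$$

Since $P_C$ is the 1-Lipschitz gradient of a convex function, $DP_\eta$ is symmetric and $0\preceq DP_\eta\preceq I$. Therefore

$$\operatorname{div}V^\eta=\operatorname{tr}(DP_\eta-I)-\operatorname{tr}(DP_\eta\nabla^2\phi_\eta)\le0 .$$

Integrate over $\{a<\tau<b,\ w_1+\eta<w<w_2-\eta\}$. With $n_i=(-w_i',1)$, we obtain

$$\int V_1^\eta(b,w)\,dw\le\int V_1^\eta(a,w)\,dw+\int_a^b\big[\langle V^\eta(\tau,w_1+\eta),n_1\rangle-\langle V^\eta(\tau,w_2-\eta),n_2\rangle\big]d\tau. \tag{8}$$

Let $\tau$ be good, let $z=(\tau,w_1(\tau))$, and let $g$ be the subgradient driving $x^1$ at $z$. The vector $\nabla\phi_\eta(\tau,w_1+\eta)$ is an average of gradients of $\phi$ at points $z+(0,\eta)+O(\eta^2)$. So each of its cluster points $g'$ lies in $\partial\phi(z)$ and satisfies $g'_2\ge g_2$, by monotonicity. By (5), $g'-g$ is orthogonal to the orbit. It is thus a nonnegative multiple of $n_1$, and the monotonicity of $P_C$ gives

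$$\langle V(z,g'),n_1\rangle\le\langle V(z,g),n_1\rangle=0 .$$

The same argument gives the reverse inequality on the upper orbit. Hence the bracket in (8) has a nonpositive upper limit as $\eta\to0$. The fields $V^\eta$ are bounded near $x_0$ by a constant $B$. The Fatou lemma and (a) yield

$$(\kappa/2)(w_2-w_1)(b)\le B\,(w_2-w_1)(a).$$

Letting $a\downarrow a_0$ gives a contradiction.

(c) *The parametrizations coincide.* For both solutions, the time at which the abscissa $\tau$ is reached is a Lipschitz function of $\tau$, with derivative $1/v_1(\tau,w_1(\tau))$ almost everywhere. $\square$

**3.2. Two Auxiliary Constructions.** The source of branching can be seen on $\mathbb R^2_+$. The forces $(1,-2)$ and $(-2,1)$ project onto $(1,0)$ and $(0,1)$. Applied in turn, they produce the displacement $(1,1)$, which makes an obtuse angle with both. Two restoring forces can thus drive a point away from rest. The next lemma finds such a pair for every set considered in Theorem 3.1(ii).

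**Lemma 3.2.** Assume that $C$ is not affine and $\dim C\ge3$. After a translation, $0\in C$ and the following holds, with $K=\overline{\mathbb R_+C}$. There are $x_0\in C\setminus\{0\}$ and vectors $\xi_1,\xi_2\perp x_0$ in the closed span of $C$ such that

$$\langle\xi_j,D\rangle<0,\quad j=1,2,\qquad\text{where } D=P_K\xi_1+P_K\xi_2. \tag{9}$$

If $\dim C<+\infty$, one can take $x_0\in\operatorname{ri}C$.

**Proof.** Take $z\notin C$ in the closed affine hull of $C$, and translate so that $P_Cz=0$. Let $E$ be the closed span of $C$. Since $z\in E\setminus K$, the closed subspace $L=K\cap(-K)$ is proper in $E$. The vectors $\xi\in E$ for which $\langle\xi,\cdot\rangle$ takes both signs on $C$ form a nonempty open set. Choose one outside $L$.

The vectors $p=P_K\xi$ and $q=P_K(-\xi)$ are nonzero, with $\langle\xi,p\rangle=|p|^2$ and $\langle\xi,q\rangle=-|q|^2$. Set

$$D_0=p/|p|^2+q/|q|^2 .$$

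Suppose that $D_0=0$. Then $p,q\in L$, while $\xi-p$ and $-\xi-q$ belong to the polar cone $K^\circ\subset L^\perp$. So $p=P_L\xi=-q$ and $\pm(\xi-p)\in K^\circ$. This forces $\xi=p\in L$, a contradiction. Thus $D_0\ne0$.

Since $\langle\xi,\cdot\rangle$ takes both signs on the convex set $C$, the span of $C\cap\xi^\perp$ has codimension one in the span of $C$. We can therefore choose $x_0\in(C\cap\xi^\perp)\setminus\mathbb RD_0$. In finite dimension, $\operatorname{ri}C\cap\xi^\perp$ is dense in $C\cap\xi^\perp$, so we may require $x_0\in\operatorname{ri}C$.

Let $e\neq0$ be the component of $D_0$ orthogonal to $x_0$. For small $\theta>0$, set

$$\xi_1=T_1(\xi-\theta e),\qquad\xi_2=T_2(-\xi-\theta e),$$

where $T_1,T_2>0$ are fixed by $\langle\xi,P_K\xi_1\rangle=1$ and $\langle\xi,P_K\xi_2\rangle=-1$. Then $\langle\xi,D\rangle=0$, and $D\to D_0$ as $\theta\to0$. Hence $\langle\xi_j,D\rangle=-T_j\theta\langle e,D\rangle<0$ for small $\theta$. $\square$

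We now build convex functions that apply prescribed forces in turn. Fix a modulus satisfying (2), a vector $x_0\neq0$, and $\lambda\in(0,1)$. Since $\min\{\omega(r),r^{3/4}\}$ is again a modulus satisfying (2), we may assume that $\omega(r)\le r^{3/4}$. Set

$$r_k=\lambda^k,\qquad\omega_k=\omega(r_k),\qquad\delta_k=r_k/\omega_k,\qquad\tau_k=\sum_{j\ge k}\delta_j .$$

The series converges because $(1-\lambda)\delta_k\le\int_{r_{k+1}}^{r_k}dr/\omega(r)$. Moreover,

$$\delta_k\ge r_k^{1/4},\qquad\omega_k/\delta_k^2\le r_k^{1/4}. \tag{10}$$

Write $x=(1-\tau)x_0+w$ with $w\perp x_0$. The set $\{\tau_{k+1}\le\tau\le\tau_k\}$ is called *slab $k$*, and $s=(\tau-\tau_{k+1})/\delta_k$ is its local coordinate. We use three ingredients:

- smooth functions $\chi_1,\chi_2,\chi_3\ge0$ of integral one, with $\chi_i$ supported in $((i-1)/3,\,i/3)$;
- a smooth radial cutoff $\zeta(w)\ge0$, equal to $1$ for $|w|\le1$ and to $0$ for $|w|\ge2$;
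- convex functions $h_{k,i}$ on $x_0^\perp$, vanishing at $0$, whose gradients are bounded and Lipschitz uniformly in $k,i$.

Define

$$F(x)=\sum_{k\ge k_0}\sum_{i=1}^3\zeta(w)\,\chi_i\Big(\frac{\tau-\tau_{k+1}}{\delta_k}\Big)\,\omega_kr_k\,h_{k,i}\Big(\frac w{r_k}\Big),\qquad\phi=\tfrac12|\cdot|^2+F. \tag{11}$$

Below, the constants $c$ do not depend on $k$ or $k_0$, and $o(1)$ denotes a quantity that tends uniformly to zero as $k_0\to+\infty$.

**Lemma 3.3.** For large $k_0$, the function $\phi$ is strongly convex and of class $C^{1,\omega}$, and $|\nabla F|\le c\,\omega_k/\delta_k$ in slab $k$. If $0\in C$, every solution of (3), feasible or not, satisfies $\dot\tau=1+o(1)$ while $|\tau|\le\tau_{k_0}$.

**Proof.** The terms of (11) have disjoint supports. Each is a product $\alpha\beta$, where $\alpha=\zeta\chi_i\ge0$ satisfies $|\nabla\alpha|\le c/\delta_k$ and $\|\nabla^2\alpha\|\le c/\delta_k^2$. The factor $\beta$ is convex, and $|\beta|+|\nabla\beta|\le c\,\omega_k$ on the support of $\alpha$. This gives the bound on $\nabla F$, and shows that the series converges uniformly together with its gradient.

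Along any line with unit speed, $(\alpha\beta)''\ge-c\,\omega_k/\delta_k^2$ almost everywhere. By (10), for large $k_0$, each partial sum becomes convex after adding $\frac14|\cdot|^2$. The same then holds for $F$.

The map $\beta\nabla\alpha$ is Lipschitz uniformly in $k$, by (10). The map $\alpha\nabla\beta$ is bounded by $c\,\omega_k$ and has Lipschitz constant at most $c\,\omega_k/r_k$. By concavity, $\min\{\omega_k,r\omega_k/r_k\}\le\omega(r)$, and $r\le c\,\omega(r)$ for $r\le1$. At most two terms contribute to $\nabla F(x)-\nabla F(y)$, so $\phi\in C^{1,\omega}$.

Finally, if $0\in C$, then $|P_C(-\nabla F)|\le|\nabla F|=o(1)$, and (3) gives $\dot\tau=1-\tau+o(1)$. $\square$

**3.3. Branching Trajectories.**

**Proof of Theorem 3.1(ii).** Apply Lemma 3.2. We may work in the closed span $E$ of $C$, and afterwards replace $F$ by $F\circ P_E$. Set

$$\gamma=\tfrac12\min_j|\langle\xi_j,D\rangle|,\qquad M=3+\max_j\sum_{i=1}^2|\langle\xi_j,P_K\xi_i\rangle|,\qquad\lambda=\frac M{M+\gamma}.$$

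Let $h$ be a smooth convex function on $\mathbb R$, with $h=0$ on $(-\infty,0]$ and $h'=1$ on $[1,+\infty)$. In (11), take

$$h_{k,i}(w)=h(-\langle\xi_i,w\rangle),\quad i=1,2,\qquad h_{k,3}=0 .$$

Since $\nabla F=0$ on $\{w=0\}$, the curve $e^{-t}x_0$ is a solution.

(a) *Approximate solutions.* Let $D^\perp$ be the component of $D$ orthogonal to $x_0$. For $n\ge k_0$, let $x^n$ solve (3) from the possibly infeasible point

$$(1-\tau_{n+1})x_0+(M/\gamma)\,r_nD^\perp .$$

The field is Lipschitz on $\{\tau\ge\tau_{n+2}\}$. By Lemma 3.3, $x^n$ crosses the slabs $n,n-1,\dots,k_0$ before the time $t^*=2\tau_{k_0}$. From then on it obeys $\dot x=-x$.

During the crossing of slab $k$, $|w|$ increases by at most $c\,\omega_k\le c\,r_k^{3/4}$. Summing, we get $|w|\le c\,r_k^{3/4}$ in slab $k$, uniformly in $n$. So $\zeta=1$ there. The term of $\nabla F$ that comes from differentiating $\chi_i$ is at most $c\,\omega_k|w|/\delta_k=\omega_k\,o(1)$.

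(b) *Growth.* Set $A_j(t)=-e^t\langle\xi_j,x^n(t)\rangle$. We show that $A_1,A_2\ge Mr_k$ when $x^n$ enters slab $k$. This is true for $k=n$. Assume it for some $k$.

As long as $e^{-t}A_j\ge r_k$ for $j=1,2$, we have in this slab

$$-\nabla F=\omega_k[\chi_1(s)\xi_1+\chi_2(s)\xi_2+o(1)].$$

Recall that $P_C(\epsilon\xi)/\epsilon\to P_K\xi$ as $\epsilon\downarrow0$, for every $\xi$; see Zarantonello (Ref. 19). Since $\chi_1\chi_2=0$, $e^t=1+o(1)$ and $dt=(1+o(1))\delta_k\,ds$, equation (3) gives

$$\frac{dA_j}{ds}=-r_k\Big[\sum_{i=1}^2\chi_i(s)\langle\xi_j,P_K\xi_i\rangle+o(1)\Big]. \tag{12}$$

Take $k_0$ large. By the choice of $M$, (12) keeps $A_j\ge2r_k$, hence $e^{-t}A_j>r_k$. So (12) holds throughout the slab. Integrating it and using (9), we find at the exit

$$A_j\ge(M+\gamma)r_k=Mr_{k-1}.$$

This completes the induction, and gives $A_1(t^*)\ge Mr_{k_0}$ for every $n$.

(c) *Passing to the limit.* Along the curves $x^n$, the gradient $\nabla F$ stays in a bounded subset of the span of $x_0,\xi_1,\xi_2$. So $\dot x^n+x^n$ stays in a fixed compact set, while $x^n(0)\to x_0$. By the Ascoli theorem, a subsequence converges locally uniformly. The field being continuous, the limit $x$ is a solution issued from $x_0$. It satisfies $\langle\xi_1,x(t^*)\rangle<0$, so it differs from $e^{-t}x_0$.

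(d) *An open set of initial points.* Let $E$ be finite-dimensional, and let the closed ball $B(x_0,\rho)$ of $E$ lie in $C$. For a unit vector $e\perp x_0$, the point $P_C(\sigma e)$ maximizes $\sigma\langle e,y\rangle-\frac12|y|^2$ over $C$. Testing with $y=\sigma\rho(x_0+\rho e)/|x_0+\rho e|^2$, we obtain

$$\langle e,P_C(\sigma e)\rangle\ge c_1\sigma$$

for small $\sigma\geq0$, uniformly in $e$, with $c_1>0$.

Fix a small $\epsilon>0$ with $(1+\epsilon)x_0\in\operatorname{ri}C$, and a smooth nonzero $\chi\ge0$ supported in $(-\epsilon/2,0)$. Add to $F$ the term

$$\eta\,\chi(\tau)\,\zeta(w)\int_0^{|w|}\omega(r)\,dr .$$

For small $\eta>0$, the product estimate of Lemma 3.3 shows that $\phi$ remains strongly convex. It also remains in $C^{1,\omega}$, because $w\mapsto\omega(|w|)w/|w|$ has modulus $5\omega$. In the region $-2\epsilon\le\tau\le0$, $|w|\le1$, we have $\dot\tau\in[1/2,2]$ and

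$$(d/dt)|w|\le-|w|-c_1\eta\,\chi(\tau)\,\omega(|w|)+c\,\eta|w|\le-c_1\eta\,\chi(\tau)\,\omega(|w|).$$

By (2), any solution starting close enough to $(1+\epsilon)x_0$ reaches $w=0$ before $\tau=0$. Such solutions exist by the Peano theorem. They pass through $x_0$, and can be continued by either of the two solutions above. $\square$

## 4. Nonexistence in Infinite Dimension

**Theorem 4.1.** Let $H=\ell^2$ and $C=\ell^2_+$, and let $\omega$ be a modulus satisfying (2). There are a strongly convex $\phi\in C^{1,\omega}$ and a point $x_0\in C$ for which (CGP) has no solution on any interval $[0,T]$, $T>0$.

**Proof.** Identify $H$ with $\mathbb R\times\ell^2\times\ell^2$. Take $x_0=(1,0,0)$ and write $w=(a,b)$. Positive parts are now taken coordinatewise. Set $N_k(z)=\big(1+\sum_{n>k}(z_n)_+^2\big)^{1/2}-1$. In (11), take

$$h_{k,1}=N_k(2a-b),\qquad h_{k,2}=N_k(2b-a),\qquad h_{k,3}=-(a_k+b_k)/k .$$

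The ratio $\lambda$ is an absolute constant, fixed in step (b). We take $k_0$ so large that Lemma 3.3 applies, with $\dot\tau\in[1/2,2]$.

Suppose that a solution exists. For all $k$ at least equal to some $k_1$, it crosses slab $k$ during an interval $[t_{k+1},t_k]$, with $t_k\downarrow0$. We may assume that $|w|\le1$ and $e^t\le2$ up to the time $t^*=t_{k_1}$. Set $(A,B)=e^t(a,b)$. Then $(\dot A,\dot B)=e^t(-\nabla_wF)_+$, so all the coordinates of $A$ and $B$ are nondecreasing.

(a) *The equation of each coordinate.* Let $n\ge k_1$. The pair $(A_n,B_n)$ receives no force before slab $n$. In that slab only $h_{n,3}$ acts on it, so

$$A_n(t_n)=B_n(t_n)=\epsilon_n,\qquad r_n/(2n)\le\epsilon_n\le4r_n/n. \tag{13}$$

After $t_n$, we have $\dot B_n=\theta_1(2A_n-B_n)_+$ and $\dot A_n=\theta_2(2B_n-A_n)_+$, where, in slab $k$,

$$\theta_i(t)=\frac{\chi_i(s)}{\delta_k\,[1+h_{k,i}(w/r_k)]},\qquad i=1,2 .$$

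These equations preserve the inequalities $B_n\le2A_n$ and $A_n\le2B_n$. Hence

$$\dot A_n=\theta_2(2B_n-A_n),\qquad\dot B_n=\theta_1(2A_n-B_n),\qquad t_n\le t\le t^*. \tag{14}$$

This linear system does not depend on $n$. It preserves the coordinatewise order, since its off-diagonal coefficients are nonnegative.

(b) *A lower bound.* Let $z=A+B$ and $\rho_k=|z(t_{k+1})|/r_k$. Note that $z(t_{k+1})$ is supported on the indices $n>k$.

Suppose that $\rho_k\le1$. Since $|\nabla_wF|\le c\,\omega_k$, we have $|w|\le c\,r_k$ throughout slab $k$, with $c$ an absolute constant. So the integrals of $\theta_1$ and $\theta_2$ over the crossing are bounded below by a positive absolute constant. By (14), there is an absolute $\gamma>0$ such that, for $n>k$, first $B_n$ gains at least $\gamma(2A_n-B_n)$, and then $A_n$ gains at least $\gamma(2B_n-A_n)$. Here both expressions are evaluated at $t_{k+1}$. Thus $|z|$ is multiplied by at least $1+\gamma$.

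Fix $\lambda\in(0,1)$ with $\Lambda=\lambda(1+\gamma)>1$. Whether or not $\rho_k\le1$, we get

$$\rho_{k-1}\ge\min\{\Lambda\rho_k,\lambda\}.$$

By (13), $\rho_{n-1}\ge\lambda/n$. Hence $\rho_k\ge\min\{\Lambda^{n-1-k}\lambda/n,\lambda\}$ for all $n>k$. Letting $n\to+\infty$ gives $\rho_k\ge\lambda$ for every $k\ge k_1$.

(c) *Contradiction.* At the time $t_k$, the $k$th pair equals $\epsilon_k(1,1)$, while $A_n,B_n\ge z_n/3$ for $n>k$. By linearity and order preservation in (14),

$$z_n(t^*)\ge\frac{z_n(t_k)}{3\epsilon_k}\,z_k(t^*),\qquad n>k .$$

Set $Z_k=\big(\sum_{n\ge k}z_n(t^*)^2\big)^{1/2}$. Summing squares and using (13) and (b), we obtain

$$Z_{k+1}\ge\frac{\rho_kr_k}{3\epsilon_k}\,z_k(t^*)\ge\frac{\lambda k}{12}\,z_k(t^*).$$

Therefore $Z_k^2\le[1+144/(\lambda k)^2]\,Z_{k+1}^2$. The product of these factors converges, and $Z_k\to0$ because $z(t^*)\in\ell^2$. So $Z_{k_1}=0$, which contradicts (13). $\square$

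## 5. Uniqueness for an Analytic Criterion with Polyhedral Terms

In this section $H=\mathbb R^n$, and we assume the following.

$(\mathscr P)$ $\ C=\{y:\langle a_j,y\rangle\le b_j\ \text{for all }j\}$ and $\phi=q+p$, where $q$ is convex and real-analytic, and $p=\max_i\ell_i$. The functions $\ell_i$ are affine with gradients $g_i$, and both index sets are finite.

No independence of the vectors $a_j,g_i$ is required, and no strict complementarity.

**Theorem 5.1.** Assume $(\mathscr P)$ and let $x_0\in C$. Then (CGP) has a local solution, and any two solutions agree on their common interval. A solution on $[0,T)$ is analytic on some interval $[t,t+\epsilon]$ for each $t<T$. If $\phi$ is bounded from below, there is exactly one solution on $[0,+\infty)$.

The proof rests on two lemmas. Call a solution $\bar x$ on $[0,\epsilon]$ *analytic with analytic weights* if it is analytic and

$$\dot{\bar x}=V\Big(\bar x,\nabla q(\bar x)+\sum_i\theta_ig_i\Big),$$

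where the $\theta_i\ge0$ are analytic on $[0,\epsilon]$, $\sum_i\theta_i=1$, and $\theta_i\,(p-\ell_i)(\bar x)=0$.

**Lemma 5.1.** Under $(\mathscr P)$, an analytic solution with analytic weights starts from every $x_0\in C$.

**Proof.** (a) *An implicit step.* For $\epsilon>0$ and $B\in\mathbb R^n$, consider the following system in $(U,\pi,\theta,\nu)$:

$$\begin{gathered}U+B+\sum_i\theta_ig_i+\sum_j\nu_ja_j=0,\qquad\sum_i\theta_i=1,\\ 0\le\theta_i\ \perp\ \pi-\ell_i(x_0+\epsilon U)\ge0,\\ 0\le\nu_j\ \perp\ b_j-\langle a_j,x_0+(1+\epsilon)U\rangle\ge0 .\end{gathered} \tag{15}$$

Here $\perp$ means that one of the two numbers vanishes. The system is solvable: it is the optimality system for minimizing $\frac12|U+B|^2+p(x_0+\epsilon U)/\epsilon$ subject to $x_0+(1+\epsilon)U\in C$.

Now let $\epsilon$ be an indeterminate. Order the field $\mathbb F=\mathbb R((\epsilon))$ of formal Laurent series by the sign of the first nonzero coefficient. By the Tarski–Seidenberg transfer principle (Ref. 20), for every $B\in\mathbb F^n$, the system (15) has a solution in the real closure of $\mathbb F$. Once the vanishing member of each pair is fixed, (15) consists of linear equalities and inequalities over $\mathbb F$. By Fourier–Motzkin elimination, it has a solution in $\mathbb F$.

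For solutions associated with $B$ and $B'$, complementarity gives

$$\Big\langle\sum_i(\theta_i-\theta_i')g_i,U-U'\Big\rangle\ge0,\qquad\Big\langle\sum_j(\nu_j-\nu_j')a_j,U-U'\Big\rangle\ge0 .$$

Hence $|U-U'|^2\le|B-B'|^2$. So $U=U(B)$ is unique, and $U-U'$ vanishes at least to the order of $B-B'$. If $\ell_i$ is active at $x_0$, then $U(-g_i)=0$. It follows that $U(B)$ is a power series whenever $B$ is.

(b) *A formal solution.* Define $\mathcal L(\sum u_kt^k)=\sum k!\,u_k\epsilon^k$ on formal power series. This linear bijection preserves constants, signs and orders of vanishing, and $\mathcal L(\int_0^tu)=\epsilon\,\mathcal Lu$. The map

$$u\mapsto\mathcal L^{-1}U\Big(\mathcal L\Big[\nabla q\Big(x_0+\int_0^tu\Big)\Big]\Big)$$

raises the order of differences by at least one. It therefore has a fixed point $u\in\mathbb R[[t]]^n$. Set $\bar x=x_0+\int_0^tu$.

Let $I,J$ be the supports of the corresponding multipliers in (15). By the Carathéodory reduction, which is valid over any ordered field, we may assume that the vectors $(g_i,1)$, $i\in I$, and $(a_j,0)$, $j\in J$, are linearly independent. The multipliers are then real affine functions of $U+B$, so they are power series. Applying $\mathcal L^{-1}$ and keeping their names, we obtain the formal relations

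$$\begin{gathered}\dot{\bar x}+\nabla q(\bar x)+\sum_{I}\theta_ig_i+\sum_{J}\nu_ja_j=0,\qquad\sum_I\theta_i=1,\qquad\theta,\nu\ge0,\\ \ell_i(\bar x)\ge\ell_m(\bar x)\quad\text{for } i\in I\text{ and all }m,\\ \langle a_j,\bar x+\dot{\bar x}\rangle\le b_j\quad\text{for all }j,\text{ with equality for }j\in J .\end{gathered} \tag{16}$$

(c) *Convergence.* Let $W$ be the span of the vectors $g_i-g_{i'}$, $i,i'\in I$, and $a_j$, $j\in J$. For these indices, (16) gives

$$\langle g_i-g_{i'},\dot{\bar x}\rangle=0,\qquad\langle a_j,\dot{\bar x}\rangle=b_j-\langle a_j,\bar x\rangle,\qquad P_{W^\perp}\dot{\bar x}=-P_{W^\perp}(\nabla q(\bar x)+g_i).$$

So $\bar x$ is the formal solution of an analytic differential equation, and it converges by the Cauchy theorem. The multipliers converge too, being affine in $\dot{\bar x}+\nabla q(\bar x)$. A convergent series that is formally nonnegative is nonnegative for small $t\ge0$. Thus (16) holds pointwise for small $t$, which is the assertion. $\square$

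**Lemma 5.2.** Let $\phi$ be as in $(\mathscr P)$, and let $C$ be any closed convex set. If $\bar x$ is an analytic solution with analytic weights, then every solution with the same initial point agrees with $\bar x$ for small times.

**Proof.** For small times, we may discard the indices that are inactive at $x_0$. We also write $k_i$ for the order of vanishing of $\theta_i$ at $0$, with $k_i=+\infty$ if $\theta_i\equiv0$.

Let $k_i<+\infty$. Then $\ell_i$ is active along $\bar x$. For every $m$, the function $(\ell_i-\ell_m)(\bar x)$ is thus analytic, nonnegative and zero at $0$, so it is nondecreasing near $0$. For small $t>0$ we therefore have

$$\langle g_i-g_m,\dot{\bar x}\rangle\ge0,\qquad\dot\theta_i\le(k_i/t+c)\,\theta_i. \tag{17}$$

Let $x$ be another solution, driven by $\nabla q(x)+g$ with $g\in\partial p(x)$. Set $d=x-\bar x$ and $s_i=(p-\ell_i)(x)$. The functions $s_i$ are Lipschitz, nonnegative and zero at $0$. By the chain rule in (5), $\dot s_i=\langle g-g_i,\dot x\rangle$ almost everywhere. Since $g$ is a convex combination of the $g_m$, (17) gives

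$$\langle g-g_i,\dot d\rangle\ge\dot s_i\qquad\text{if }k_i<+\infty .$$

Fix an integer $k\ge0$ and set

$$E_k=|d|^2+\sum_{k_i\le k}\theta_is_i,\qquad R_k=\sum_{k_i>k}\theta_i=O(t^{k+1}).$$

In (1), use the last inequality for the indices with $k_i\le k$, and the bound $\langle g-g_i,\dot d\rangle\ge-c|\dot d|$ for the others. Since $\partial\phi$ is monotone and $\nabla q$ is locally Lipschitz, we get

$$|\dot d|^2+\sum_{k_i\le k}\theta_i\dot s_i\le c\,(|d|+R_k)\,|\dot d| .$$

With (17) and the Young inequality, this yields

$$\dot E_k\le(k/t+c)\,E_k+c\,R_k^2\qquad\text{a.e.} \tag{18}$$

We show by induction that $E_k=o(t^k)$. This is clear for $k=0$. If it holds for $k$, we may integrate (18) from $0$ with the factor $t^{-k}e^{-ct}$, and obtain

$$E_k(t)\le c\,t^k\int_0^tr^{-k}R_k(r)^2\,dr=O(t^{2k+3}). \tag{19}$$

Since $s_i=O(t)$, we have $E_{k+1}=E_k+O(t^{k+2})=o(t^{k+1})$, which completes the induction.

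Finally, let $k$ be the largest finite $k_i$. Then $R_k\equiv0$, and (19) gives $E_k\equiv0$ near $0$. Hence $d\equiv0$ there. $\square$

**Proof of Theorem 5.1.** Apply Lemmas 5.1 and 5.2 at each point of a trajectory. Global existence, for $\phi$ bounded from below, is Theorem 6.1 of Ref. 2. $\square$

Analyticity cannot be replaced by smoothness.

**Proposition 5.1.** On $C=\mathbb R^3_+\times\mathbb R^2$, uniqueness fails for some $\phi=q+p$, with $q$ strongly convex of class $C^\infty$ and $p$ polyhedral.

**Proof.** Write $x=(\rho,w_1,w_2,z_1,z_2)$, and take

$$x_0=(1,0,0,0,0),\qquad p=(4w_2-w_1-z_1)_++(4w_1-w_2-z_2)_+ .$$

Define nondecreasing functions $W_1,W_2$ as follows. They vanish for $t\le0$. On $[1/(k+1),1/k]$ they rise from $2^{-k-1}$ to $2^{-k}$ along a fixed rescaled smooth step, $W_1$ in the first half of the interval and $W_2$ in the second. Both are of class $C^\infty$ and flat at $0$. Moreover $\dot W_1\dot W_2=0$, and

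$$Z_1=4W_2-2W_1\ge0,\qquad Z_2=4W_1-2W_2\ge0 .$$

Define $\beta_i$ near $1$ by $\beta_i(e^{-t})=e^{-t}\dot Z_i(t)$. Near $x_0$, set

$$q=\tfrac12|x|^2+\rho-\beta_1(\rho)z_1-\beta_2(\rho)z_2 .$$

The last two terms are flat at $x_0$. Cutting them off outside a small ball gives a smooth strongly convex function on $\mathbb R^5$.

Let $\theta_1,\theta_2\in[0,1]$ be the slopes chosen for the two positive parts in $p$. When $\theta_1\theta_2=0$, the system reads, near $x_0$,

$$\dot\rho+\rho=0,\qquad\dot w_i+w_i=\theta_i,\qquad\dot z_i+z_i=\theta_i+\beta_i(\rho).$$

The curve $e^{-t}(1,0,0,Z_1,Z_2)$ solves it with $\theta=0$. This choice is admissible because $Z_i\ge0$. The curve $e^{-t}(1,W_1,W_2,Z_1+W_1,Z_2+W_2)$ solves it with $\theta_i=e^{-t}\dot W_i$. This choice is admissible for small $t$, because both arguments in $p$ vanish along that curve. $\square$

**Remark 5.1.**

(a) The existence proof of Ref. 2 extracts a convergent subsequence from the trajectories of the Moreau–Yosida approximations. In its finite-dimensional setting, with $\phi$ bounded from below, the hypotheses of Theorem 3.1(i) or Theorem 5.1 make the whole family converge, uniformly on bounded intervals.

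(b) Two questions are not settled here. In Theorem 2.1, both the boundary of $C$ and the set where $\phi$ is not differentiable are curved. We do not know whether uniqueness holds for all semialgebraic data when only one of them is. We also do not characterize the infinite-dimensional sets on which a solution always exists.
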